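# Necessary and sufficient connectivity for gradient-free distributed resource allocation with noisy unlabelled messages

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how rarely a time-varying network may be connected if its agents are still to find an optimal allocation from noisy messages. There are at least three agents, with continuous convex costs on compact convex sets. Each agent broadcasts one signal per slot, and receivers are not told who sent what. The network is jointly strongly connected over known windows of lengths $w_1,w_2,\ldots$. For i.i.d. additive noise with any positive density, and for any sequence of amplitude limits, we prove that a strongly consistent algorithm exists if and only if an explicit series diverges. For Gaussian noise and bounded signals, the condition is $\sum_s 1/w_s=\infty$. For Gaussian noise, finite average power and nondecreasing $w_s$, it is $\sum_s 1/\log(1+w_s)=\infty$. Necessity covers all algorithms. Sufficiency is shown by a gradient-free algorithm that needs no balanced graphs, out-degrees, identifiers or network size. We also determine the best convergence rate, up to the constant in the exponent, for Gaussian noise and a fixed amplitude limit. This last result assumes smooth, strongly convex, strictly feasible problems, exact local measurements, and numbered agents that know the network parameters.

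**Keywords** resource allocation, distributed algorithm, communication noise, joint connectivity, absolute continuity

## 1 Introduction

In distributed resource allocation, agents divide a fixed supply so as to minimize the sum of their private costs, and each communicates only with its neighbors. When links switch and messages are noisy, a convergence theorem must assume that the network is connected often enough. This paper determines how often that is.

Yi et al. [1] solved the problem over noisy random networks by stochastic approximation. Geng and Zhao [2], whose work is our starting point, replaced the gradients in that method by randomized differences and proved strong consistency. Both papers assume i.i.d. graphs with a connected, symmetric mean. Unbalanced networks without noise were treated in [3]. Uniformly connected networks with noise were treated in [4], where an optimality gap remains.

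More is known about averaging, which is the special case of identical quadratic costs [5–7]. The closest result is that of Chen et al. [8]. They studied the first-order linear protocol on balanced graphs that, near time $k$, are jointly connected over intervals of length $O(k^\delta)$. They found the critical exponent $\delta=1/2$ and the worst-case mean-square rate $k^{-(1-2\delta)}$. These conclusions concern one protocol, so they do not say whether the obstruction lies in the protocol or in the network. Lower bounds for all algorithms are available for fixed networks of labelled links [9, 10], where the question of rare connectivity does not arise. We know of no earlier condition on the switching that is necessary and sufficient over all algorithms with noisy, limited signals.

We keep the communication pattern of [2], in which agents broadcast and make no use of the senders' identities. For at least three agents, continuous convex costs on compact convex sets, and known windows of joint connectivity with lengths $w_s$, we obtain three results.

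(i) For any positive noise density and any amplitude limits, one series decides whether the problem can be solved (Theorem 1).

(ii) For Gaussian noise, bounded signals suffice exactly when $\sum_s1/w_s=\infty$. Thus the exponent $1/2$ of [8] limits every algorithm with bounded signals, and it can be reached without balance. If only the average power is limited and $w_s$ is nondecreasing, the exact condition is $\sum_s1/\log(1+w_s)=\infty$, which allows the windows to grow factorially (Theorem 2).

(iii) For Gaussian noise and a fixed amplitude limit, the optimal worst-case error after $s$ windows is $\exp(-\Theta(\sum_{t\le s}1/w_t))$ (Theorem 3). This requires strong convexity and the additional conditions in Assumption 4. For windows of length about $k^\delta$ with $\delta<1/2$, the error is $\exp(-\Theta(k^{1-2\delta}))$, where the linear protocol has a polynomial rate.

Several tools are borrowed. The necessity proofs follow the idea of Kakutani's dichotomy [11], which Harris and Keane [12] applied to coins biased at hidden times. Detecting a rare link is a sparse detection problem in the sense of [13–15]. Computing by network-wide OR operations is familiar from beeping networks [16], and the price iteration is dual ascent with primal averaging [17]. Theorem 3 also uses rounded cutting planes [18, 19] and nested consistency checks from interactive coding [20, 21].

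Section 2 describes the model and the algorithm. Section 3 gives the assumptions and proves the theorems. Section 4 evaluates the criteria in examples, and Section 5 concludes. Two cited results are stated in Appendix A.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, and $\mathcal P_\Omega$ is the projection onto $\Omega$. We write $X=\mathrm{col}\{x^1,\ldots,x^n\}$. Logarithms are natural. The notation $a_s\asymp b_s$ means that $a_s/b_s$ stays between two positive constants.

## 2 Gradient-free algorithm over rarely connected networks

### 2.1 Problem formulation

The agents $\mathcal N=\{1,\ldots,n\}$ must solve
$$
\min\ F(X)\triangleq\sum_{i\in\mathcal N}f^i(x^i)\quad\text{s.t.}\quad\sum_{i\in\mathcal N}x^i=R\triangleq\sum_{i\in\mathcal N}r^i,\quad x^i\in\Omega^i\subset\mathbb R^p. \tag{1}
$$
Let $F^*$ be the optimal value and $\mathcal X^*$ the optimal set. Agent $i$ knows $\Omega^i$. In each slot it observes $r^i$ and the value of $f^i$ at one point of its choice, both with additive errors.

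In slot $k\ge1$ the network is a directed graph $\mathcal G_k$, and $\mathcal N_k^i$ is the set of in-neighbors of $i$. Agent $j$ broadcasts a signal $u_k^j\in\mathbb R^d$. Agent $i$ receives the **unordered** list of vectors
$$
u_k^j+\xi_k^{ij},\qquad j\in\mathcal N_k^i, \tag{2}
$$
and is told nothing else about $\mathcal G_k$.

An *algorithm* specifies $u_k^i$ and the allocation $x_k^i$ as Borel functions of $k$, the agent's data, its random coins and its earlier observations. Memory and computation are unrestricted.

Fix positive integers $w=(w_s)_{s\ge1}$. Put $T_0=0$ and $T_s=w_1+\cdots+w_s$, and call $W_s=\{T_{s-1}+1,\ldots,T_s\}$ the $s$th *window*. A window is *connected* if the union of its graphs is strongly connected. The algorithm may depend on $w$, the noise law and the signal limits.

**Remark 1.** The algorithm of [2] communicates as in (2), with $d=2p$, and uses only the number and the sum of the received vectors. In our model a sender may put its name in its signal, but the name then passes through the noise. The necessity results below do not apply if sender labels are delivered without error.

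### 2.2 Spreading one bit

Let $\nu>0$ be the density of the link noise $\xi$. For $b\in\mathbb R^d$ and an integer $\ell\ge1$, define
$$
L_b(y)=\frac{\nu(y-b)}{\nu(y)},\qquad H(\ell,b)=\mathrm E\min\left\{\frac{(L_b(\xi)-1)^2}{\ell},\ |L_b(\xi)-1|\right\}\le2. \tag{3}
$$
An *amplitude limit* requires $\|u_k^i\|\le A_s$ for $k\in W_s$. For such a limit, set
$$
H_s=\sup_{\|b\|\le2A_s}H(w_s,b). \tag{4}
$$

Each window will be given a weight $c_s\in[0,2]$, with $\sum_sc_s=\infty$. A *phase* with parameter $M\ge1$ consists of consecutive windows, taken until their total weight first reaches $M$. That total is at most $M+2$. During a phase each agent is either *active* or *inactive*. Active agents stay active, and inactive agents may become active when the phase ends. We use two kinds of phases.

**Score phases** serve amplitude limits. Choose $b_s$ with $\|b_s\|\le2A_s$ and $c_s\triangleq H(w_s,b_s)\ge H_s/2$, and let
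$$
g_s(y)=\min\{1,\ (L_{b_s}(y)-1)/w_s\}. \tag{5}
$$
In window $s$, active agents send $b_s/2$ and inactive agents send $-b_s/2$. A received vector $y$ has the score $g_s(y+b_s/2)-\mathrm Eg_s(\xi)$. An agent becomes active if its total score over the phase is at least $M^{3/4}$.

**Pulse phases** serve an average power limit $P>0$ under Gaussian noise $N(0,\sigma^2I)$. Put
$$
a_k=4\sigma\sqrt{\log(k+1)},\qquad\theta_k=\min\{1,P/a_k^2\},\qquad c_s=\theta_{T_s}. \tag{6}
$$
In slot $k$ every agent tosses a fresh coin with success probability $\theta_k$. It sends $a_ke_1$ if it is active and the toss succeeds, and it sends $0$ otherwise. An agent becomes active if, in some slot $k$ of the phase, it receives a vector whose first coordinate exceeds $a_k/2$.

A phase *fails* in either of two cases:

- No agent was active, and some agent becomes active.
- Some but not all agents were active, and no further agent becomes active.

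The procedure $\mathrm{OR}(N,M)$ takes one bit from each agent. It starts with exactly the holders of a $1$ active and runs $N$ phases with parameter $M$. Each agent then outputs its status. If $N\ge n-1$ and no phase fails, every output is the logical OR of the input bits. The timetable is deterministic, so errors cannot destroy synchronization.

### 2.3 Distributed resource allocation algorithm

The algorithm runs in epochs $m=1,2,\ldots$. Let $\Omega_m^i$ be a maximal $m^{-2}$-separated subset of $\Omega^i$. When $\Omega^i$ is compact, this is an $m^{-2}$-net with $O(m^{2p})$ points.

During epoch $m-1$, agent $i$ measures $f^i$ cyclically at the points of $\Omega_m^i$. Let $\hat f_m^i$ and $\hat r_m^i$ be the sample means from that epoch, with empty means set to zero.

Encode the grid $\mathcal Q_m=m^{-2}\mathbb Z^p\cap[-m,m]^p$ by binary words of a common length $O(\log(m+1))$. The zero word represents $0$, and unused words are also read as $0$.

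**Algorithm 1** (epoch $m$ at agent $i$)

1. Draw a label uniformly from $\{1,\ldots,m^2\}$, and set $\lambda_0=0$.
2. For $t=0,\ldots,m^2-1$:
   - Choose $z_t^i\in\Omega_m^i$ minimizing $\hat f_m^i(z)-\lambda_t^{\mathrm T}z$.
   - Round $z_t^i-\hat r_m^i$ to a nearest point $q_t^i\in\mathcal Q_m$.
   - For every label and every bit position, take part in $\mathrm{OR}(m,4^m)$. Contribute that bit of $q_t^i$ for the agent's own label, and $0$ for all other labels.
   - Add the decoded vectors to obtain $q_t$, and set $\lambda_{t+1}=\lambda_t-q_t/m$.
3. Use $m^{-2}\sum_tz_t^i$ as the allocation throughout the next epoch.

All agents run the same program. It uses no gradients, out-degrees or identifiers, and no bound on $n$.

## 3 Assumptions and exact conditions for convergence

**Assumption 1.** Each $\Omega^i$ is compact and convex, each $f^i$ is continuous and convex on $\Omega^i$, and (1) is feasible. The local measurement errors are independent, with zero means and uniformly bounded variances.

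**Assumption 2.** The link noises are i.i.d. with an everywhere positive density $\nu$. The graph process, the link noises, the measurement errors and the coins are mutually independent.

**Assumption 3.** There are $\pi>0$ and $s_0$ such that, for $s\ge s_0$,
$$
\mathbb P\{W_s\text{ is connected}\mid\mathcal G_1,\ldots,\mathcal G_{T_{s-1}}\}\ge\pi\quad\text{a.s.}
$$

This includes every deterministic graph sequence whose windows are eventually all connected. For given $n$, $w$ and $\nu$, an algorithm is *strongly consistent* if $\mathrm{dist}(X_k,\mathcal X^*)\to0$ a.s. whenever Assumptions 1–3 hold.

The next assumption is used only for the convergence rate.

**Assumption 4.** Local measurements are exact. On the set of points within distance one of $\Omega^i$, the function $f^i$ can be measured, is convex and has a Lipschitz gradient. Some feasible $X^\circ$ has $x^{i\circ}\in\mathrm{int}\,\Omega^i$ for all $i$. The agents know $n\ge2$, $\pi$ and their own indices.

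We first analyze Algorithm 1.

**Lemma 1.** Let Assumptions 2 and 3 hold, and consider a phase starting at a window $s\ge s_0$. Conditionally on the past, the following bounds hold.

(a) A score phase fails with probability at most $C_0M^{-1/2}$, where $C_0$ depends only on $n$ and $\pi$.

(b) Under Gaussian noise, a pulse phase fails with probability at most $e^{-\pi M}+2n^2\sum_k(k+1)^{-2}$, where the sum is over its slots.

*Proof.* (a) Write $L=L_{b_s}(\xi)$ and $g=g_s(\xi)$. By (3) and (5),
$$
|g|\le1,\qquad0\le w_sg^2\le(L-1)g,\qquad\mathrm E[(L-1)g]=c_s.
$$
A message from an inactive sender therefore has a score with mean zero and variance at most $c_s/w_s$.

For an active sender, the argument of $g_s$ is $\xi+b_s$, which has density $L_{b_s}\nu$. The score then has mean $c_s$ and variance at most
$$
\mathrm E[Lg^2]=\mathrm E[(L-1)g^2]+\mathrm Eg^2\le2c_s.
$$

Condition also on the graphs of the phase. Let $\mu_i$ be the sum of the weights $c_s$ over all messages that agent $i$ receives from active senders. Its total score has mean $\mu_i$ and variance at most $n(M+2)+2\mu_i$.

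If no agent is active, Chebyshev's inequality bounds the failure probability by $n^2(M+2)M^{-3/2}$.

Now suppose that some but not all agents are active. Let $I_s$ indicate that $W_s$ is connected. Over the phase, the martingale $\sum_sc_s(I_s-\mathrm E[I_s\mid\text{past}])$ has variance at most $M+2$. By Assumption 3, $\sum_sc_sI_s\ge\pi M/2$ except with probability $O(1/M)$.

Every connected window contains an edge from an active agent to an inactive one. On the event just described, some inactive agent thus has $\mu_i\ge\pi M/(2n)$. For large $M$ this is at least $2M^{3/4}$, and that agent stays inactive with probability at most
$$
4\,\frac{n(M+2)+2\mu_i}{\mu_i^2}=O(1/M).
$$
Enlarging $C_0$ covers the remaining values of $M$.

(b) The first coordinate of a link noise has absolute value at least $a_k/2$ with probability at most $2(k+1)^{-2}$. If this happens nowhere in the phase, every received pulse is detected and there is no false alarm.

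Suppose that some but not all agents are active. In each window, with conditional probability at least $\pi\theta_{T_s}$, there is an edge leaving the active set and the sender on the first such edge pulses. The probability that this never happens is at most $\prod_s(1-\pi c_s)\le e^{-\pi M}$. ∎

**Lemma 2.** If $\sum_sc_s=\infty$, Algorithm 1 is strongly consistent with score phases. Under Gaussian noise, the same holds with pulse phases.

*Proof.* Epoch $m$ has $O(m^5\log(m+1))$ phases, each with $M=4^m$. Lemma 1 shows that the failure probabilities of all phases have a finite sum. Two labels coincide in epoch $m$ with probability at most $n^2/m^2$.

Epoch $m-1$ has at least $4^{m-1}/2$ slots. By Chebyshev's inequality, the probability that some estimate used in epoch $m$ has error above $m^{-2}$ is at most a polynomial in $m$ times $4^{-m}$.

By the Borel–Cantelli lemma, almost surely none of these events occurs for large $m$. In such an epoch all agents hold the same $\lambda_t$. With $Z_t=\mathrm{col}\{z_t^1,\ldots,z_t^n\}$, we have, uniformly in $t$,
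$$
q_t=\sum_iz_t^i-R+O(m^{-2}),\qquad\|q_t\|=O(1),\qquad\|\lambda_t\|=O(m). \tag{7}
$$

Fix $X^*\in\mathcal X^*$, and compare $z_t^i$ with a point of $\Omega_m^i$ nearest to $x^{i*}$. Continuity of $f^i$ and (7) give
$$
f^i(z_t^i)-\lambda_t^{\mathrm T}z_t^i\le f^i(x^{i*})-\lambda_t^{\mathrm T}x^{i*}+o(1).
$$
Summing over $i$ yields $F(Z_t)-F^*\le\lambda_t^{\mathrm T}q_t+o(1)$, uniformly in $t$. Moreover,
$$
\|\lambda_{t+1}\|^2=\|\lambda_t\|^2-\frac2m\lambda_t^{\mathrm T}q_t+O(m^{-2}).
$$
Let $\bar Z$ be the average of the $Z_t$. Summation over $t$ and convexity give
$$
F(\bar Z)-F^*+\frac{\|\lambda_{m^2}\|^2}{2m}\le o(1). \tag{8}
$$

Since $F$ is bounded, (8) implies $\|\lambda_{m^2}\|=O(\sqrt m)$. Hence
$$
\sum_i\bar z^i-R=-\lambda_{m^2}/m+O(m^{-2})\to0.
$$
Every limit point of the allocations is therefore feasible, and it is optimal by (8). Compactness completes the proof. ∎

For necessity we use the following problems, with exact local measurements and a parameter $\vartheta\in[0,1]$:
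$$
f^i(x)=\|x\|^2,\quad\Omega^i=[-1,1]^p,\quad r^1=\cdots=r^{n-1}=0,\quad r^n=\vartheta e_1. \tag{9}
$$
The solution is $x^{i*}=\vartheta e_1/n$. We also use two pairs of graphs $(G^0,G^1)$.

- **Directed pair** ($n\ge3$). Both graphs contain the path $1\to2\to\cdots\to n$. The only other edge is $2\to1$ in $G^0$ and $n\to1$ in $G^1$.
- **Undirected pair** ($n\ge4$). The graph $G^0$ consists of the edge $\{1,2\}$ and the path $3,4,\ldots,n$. In $G^1$, the edges $\{1,2\},\{3,4\}$ are replaced by $\{1,3\},\{2,4\}$.

Within each pair the in-degrees agree, and the union is strongly connected. In $G^0$, agents 1 and 2 hear only each other.

Fix an algorithm. Number the incoming edges at each agent, giving an edge common to both graphs the same number in both. Let $\mathcal H_k$ be generated by all coins and all received vectors, so numbered, up to slot $k$. The signals $u_k^i$ are $\mathcal H_{k-1}$-measurable. Define two laws on $\mathcal H_\infty$:

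- Under $\mathbb Q_\vartheta$, the graph is always $G^0$.
- Under $\mathbb P_\vartheta$, one slot of each window is chosen uniformly and independently. That slot uses $G^1$, and all others use $G^0$.

The next lemma says that the connecting slots can be hidden even from an observer who sees every agent's history.

**Lemma 3.** We have $\mathbb P_\vartheta\ll\mathbb Q_\vartheta$ in each of the following cases, where the signal bound is assumed to hold on every path.

(a) The pair is directed, $\|u_k^i\|\le A_s$ on $W_s$, and $\sum_sH_s<\infty$.

(b) The noise is Gaussian, $\|u_k^i\|^2\le K$, and $\sum_s1/w_s<\infty$.

(c) The noise is Gaussian, $\sum_{t\le k}\|u_t^i\|^2\le Kk$ for all $k$, the $w_s$ are nondecreasing, and $\sum_s1/\log(1+w_s)<\infty$.

Cases (b) and (c) hold for both pairs.

*Proof.* Let $L_k$ be the ratio of the conditional densities of the vectors received in slot $k$ under $G^1$ and under $G^0$. Then $L_k>0$ and $\mathrm E_{\mathbb Q}[L_k\mid\mathcal H_{k-1}]=1$. Averaging over the chosen slots gives
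$$
\left.\frac{d\mathbb P_\vartheta}{d\mathbb Q_\vartheta}\right|_{\mathcal H_{T_s}}=\prod_{t\le s}\bar L_t,\qquad\bar L_s=\frac1{w_s}\sum_{k\in W_s}L_k. \tag{10}
$$
Write $\mathrm E_{\mathbb Q}^s$ and $\mathrm E_{\mathbb P}^s$ for expectations given $\mathcal H_{T_{s-1}}$, and put $h_s=1-\mathrm E_{\mathbb Q}^s\sqrt{\bar L_s}$. By Proposition A1, it suffices to show that $\sum_sh_s<\infty$, $\mathbb P_\vartheta$-a.s.

Let $\psi(x)=\min\{x^2,|x|\}$. Any finite sequence of martingale differences $D_k$ satisfies
$$
\mathrm E\psi\Big(\sum_kD_k\Big)\le4\sum_k\mathrm E\psi(D_k). \tag{11}
$$
To see this, split $D_k$ according to whether $|D_k|\le1$, and center both parts conditionally. Let $U$ and $V$ be the resulting sums. Then
$$
\mathrm EU^2\le\sum_k\mathrm E[D_k^2;|D_k|\le1],\qquad\mathrm E|V|\le2\sum_k\mathrm E[|D_k|;|D_k|>1].
$$
Considering the cases $|V|\le|U|$ and $|V|>|U|$ gives $\psi(U+V)\le4U^2+2|V|$, which proves (11).

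Now $h_s=\frac12\mathrm E_{\mathbb Q}^s(\sqrt{\bar L_s}-1)^2$, and $(\sqrt{1+x}-1)^2\le\psi(x)$ for $x\ge-1$. Applying (11) to $(L_k-1)/w_s$ yields
$$
h_s\le\frac2{w_s}\sum_{k\in W_s}\mathrm E_{\mathbb Q}^s\eta_k,\qquad
\eta_k\triangleq\mathrm E_{\mathbb Q}\left[\min\left\{\frac{(L_k-1)^2}{w_s},|L_k-1|\right\}\,\middle|\,\mathcal H_{k-1}\right]. \tag{12}
$$

In case (a), $\eta_k=H(w_s,u_k^n-u_k^2)\le H_s$. Thus $h_s\le2H_s$, which is summable.

For Gaussian noise, let $\Delta_k$ be the difference between the stacked conditional means of the received vectors under $G^1$ and under $G^0$. For either pair,
$$
\|\Delta_k\|^2\le4\sum_j\|u_k^j\|^2,\qquad\mathrm E_{\mathbb Q}[(L_k-1)^2\mid\mathcal H_{k-1}]=e^{\|\Delta_k\|^2/\sigma^2}-1. \tag{13}
$$
In case (b), (12) and (13) give $h_s=O(1/w_s)$, which is summable.

In case (c), the agents may save energy and spend it adaptively. Call $k\in W_s$ *loud* if $\|\Delta_k\|^2>\frac{\sigma^2}2\log(1+w_s)$, and *quiet* otherwise. This is determined by $\mathcal H_{k-1}$. Let $\phi_s$ be the fraction of loud slots in $W_s$.

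The weights $1/(w_s\log(1+w_s))$ are nonincreasing. Summation by parts and the energy bound give, on every path,
$$
\sum_s\phi_s\le\frac2{\sigma^2}\sum_s\sum_{k\in W_s}\frac{\|\Delta_k\|^2}{w_s\log(1+w_s)}\le\frac{8nK}{\sigma^2}\sum_s\frac1{\log(1+w_s)}<\infty. \tag{14}
$$
The bound is deterministic, so $\sum_s\mathrm E_{\mathbb P}^s\phi_s<\infty$, $\mathbb P_\vartheta$-a.s.

In a quiet slot, the second moment in (13) is at most $\sqrt{w_s}$. In a loud slot, $\eta_k\le2$. Hence
$$
h_s\le4\mathrm E_{\mathbb Q}^s\phi_s+2w_s^{-1/2}. \tag{15}
$$

It remains to compare $\mathrm E_{\mathbb Q}^s\phi_s$ with $\mathrm E_{\mathbb P}^s\phi_s$. Put $U_s=w_s^{-1}\sum_{k\in W_s\text{ quiet}}(L_k-1)$. Then $\mathrm E_{\mathbb Q}^sU_s^2\le w_s^{-1/2}$ and $\bar L_s\ge1-\phi_s+U_s$. Therefore
$$
\mathrm E_{\mathbb P}^s\phi_s=\mathrm E_{\mathbb Q}^s[\phi_s\bar L_s]\ge\mathrm E_{\mathbb Q}^s\phi_s-\mathrm E_{\mathbb Q}^s\phi_s^2-w_s^{-1/4}. \tag{16}
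$$
If the chosen slot of the window is $k$ or later, slot $k$ is loud with the same conditional probability as under $\mathbb Q_\vartheta$. Consequently,
$$
\mathrm E_{\mathbb P}^s\phi_s\ge\frac1{w_s^2}\mathrm E_{\mathbb Q}^s\sum_{k\in W_s\text{ loud}}(T_s-k+1)\ge\frac12\mathrm E_{\mathbb Q}^s\phi_s^2, \tag{17}
$$
because the sum consists of $w_s\phi_s$ distinct positive integers.

Combining (16) and (17) gives
$$
\mathrm E_{\mathbb Q}^s\phi_s\le3\mathrm E_{\mathbb P}^s\phi_s+w_s^{-1/4}.
$$
The hypothesis implies $\sum_sw_s^{-1/4}<\infty$. By (15), $\sum_sh_s<\infty$, $\mathbb P_\vartheta$-a.s. ∎

Two more lemmas are needed for the rate. A *bit protocol* is a deterministic noiseless procedure in which bits are announced to all agents, one at a time. Each position has a prescribed owner, who computes the bit from its data and the preceding bits, using at most $p+1$ function values.

**Lemma 4.** Let Assumptions 1 and 4 hold. There are constants $B,\gamma_0>0$, depending only on $n$ and $p$, and for each $\tau$ a bit protocol of length $B\tau$, with the following property. For every problem and all sufficiently large $\tau$, the protocol returns a feasible $X$ with $F(X)-F^*=O(e^{-\gamma_0\tau})$.

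*Proof.* Consider the space of vectors $(v^i,\zeta^i)_{i\in\mathcal N}$ with $v^i\in\mathbb R^p$, $\zeta^i\in\mathbb R$ and $\sum_iv^i=0$. Its dimension is $D=(n-1)p+n$. Associate with such a vector the allocation $x^i=r^i+v^i$, which meets the resource constraint.

The agents maintain a common ellipsoid in this space, initially the ball of radius $\tau$ about the origin. In each of $\tau$ iterations, agent $i$ examines its part of the center.

- If $x^i\notin\Omega^i$, it takes the cut normal $(x^i-\mathcal P_{\Omega^i}(x^i),0)$ in its own coordinates.
- If $x^i\in\Omega^i$ but $f^i(x^i)>\zeta^i$, it takes $(d^i,-1)$, where $d^i$ is the vector of forward differences of $f^i$ with step $e^{-\tau}$.
- Otherwise, it announces that it is satisfied.

An agent with a cut expresses it in coordinates in which the ellipsoid is the unit ball. It normalizes the cut normal and announces a nearest point of a fixed $1/(2D)$-net of the unit sphere. All announcements together take a fixed number $B$ of bits. Unused words are read as "satisfied".

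The agents use the first announced cut. If all are satisfied, they record the center and use the normal of the objective $\sum_i\zeta^i$. They then update the ellipsoid by Proposition A2. This keeps every point of the ellipsoid that satisfies the unrounded central cut, and it multiplies the volume by at most $e^{-\gamma}$. The output is the recorded center with the smallest objective.

Set $\gamma_0=\gamma/(2D)$, $\varepsilon=e^{-\gamma_0\tau}$ and $X_\varepsilon=(1-\varepsilon)X^*+\varepsilon X^\circ$. Let $\mathcal B$ be the ball of radius $\kappa\varepsilon$ about $(x_\varepsilon^i-r^i,\ f^i(x_\varepsilon^i)+2\varepsilon)_{i\in\mathcal N}$. For a small $\kappa>0$ and a constant $C_1$, both depending only on the problem, every point of $\mathcal B$ satisfies
$$
x^i\in\Omega^i,\qquad\zeta^i\ge f^i(x^i)+\varepsilon,\qquad\sum_i\zeta^i\le F^*+C_1\varepsilon.
$$

For large $\tau$, the initial ball contains $\mathcal B$. Cuts of the first kind keep $\mathcal B$. So do cuts of the second kind, since for a point of $\mathcal B$ with components $(\tilde x,\tilde\zeta)$,
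$$
(d^i)^{\mathrm T}(\tilde x-x^i)-(\tilde\zeta-\zeta^i)\le f^i(\tilde x)-\tilde\zeta+\zeta^i-f^i(x^i)+O(e^{-\tau})\le-\varepsilon+O(e^{-\tau})\le0.
$$

Suppose that no recorded center has objective at most $F^*+C_1\varepsilon$. Then the objective cuts also keep $\mathcal B$. Comparing volumes gives $(\kappa\varepsilon)^D\le\tau^De^{-\gamma\tau}$, which is false for large $\tau$. Finally, each recorded center is feasible and satisfies $F(X)\le\sum_i\zeta^i$. ∎

**Lemma 5.** Let Assumptions 2–4 hold, and use score phases with $\sum_sc_s=\infty$. For each $m\ge1$, any bit protocol can be simulated on windows of total weight $O(2^m)$. If the simulation starts at a window $s\ge s_0$, every agent obtains the first $2^{m-1}$ bits with probability at least $1-7\cdot2^{-m}$. The implied constant depends only on $n$, $p$ and $\pi$.

*Proof.* Extend the protocol by zeros after its end. By Lemma 1, choose a constant $M$ such that $\mathrm{OR}(n,M)$ errs at some agent with conditional probability at most $1/20$. The majority of an odd number $j$ of repetitions then errs with conditional probability at most $2^j20^{-j/2}\le2^{-j}$.

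Each agent keeps a string of bits. We define blocks recursively.

A *level-0 block* is one operation. The agents wait $p+1$ windows for measurements and then call OR. An agent that owns the next position, according to its own string, contributes its bit and appends that bit. Every other agent contributes $0$ and appends the OR output. The operation fails if the OR call errs.

A *level-$l$ block* consists of two level-$(l-1)$ blocks followed by a check. The check should keep the strings appended during the block if they are all equal, and delete them all otherwise. It fails if it does anything else.

To perform the check, represent an appended string $\beta_0\cdots\beta_{j-1}$ by the polynomial $z^j+\sum_i\beta_iz^i$ over a prime field of size between $40\cdot8^l$ and $80\cdot8^l$. Agent 1 announces a random field element and the value of its polynomial there. One more OR collects objections from agents whose values differ.

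The degrees are at most $2^l$, so unequal strings escape detection with probability at most $4^{-l}/40$. The check needs $O(l)$ OR calls. Repeating each $O(l)$ times makes the total conditional failure probability at most $4^{-l}/20$. A level-$m$ block therefore has weight
$$
O\Big(\sum_{l\le m}2^{m-l}(l+1)^2\Big)=O(2^m).
$$

Call a state *correct* if all agents hold the same prefix of the true transcript. If a block starts in a correct state and its appended strings agree, the result is correct. Indeed, each bit was computed by its owner from the preceding prefix.

Charge $2^{l+1}$ for every failed operation of level $l$, and let $V$ be the total charge in a block. We claim that if a level-$l$ block starts in a correct state and its last operation does not fail, then it ends in a correct state and adds at least $2^l-V$ bits.

This is clear for $l=0$. For $l\ge1$, the successful check ensures correctness. If the last operation of either half failed, then $V\ge2^l$ and the length bound is trivial. Otherwise, induction applies to both halves, and the check deletes nothing. This proves the claim.

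In a level-$m$ block, the conditional means of the charges sum to at most
$$
\sum_{l\le m}2^{m-l}\,2^{l+1}\,\frac{4^{-l}}{20}<2^{m-2}.
$$
Their conditional variances sum to at most $\sum_{l\le m}2^{m-l}/5\le\frac25\,2^m$. Chebyshev's inequality for the centered martingale gives $\mathbb P\{V\ge2^{m-1}\}\le7\cdot2^{-m}$. If $V<2^{m-1}$, the last check did not fail, and the claim applies. ∎

We can now prove the main results.

**Theorem 1.** Fix $n\ge3$, window lengths $w_s$, a positive noise density $\nu$ and amplitude limits $A_s>0$. A strongly consistent algorithm obeying these limits exists if and only if
$$
\sum_{s=1}^\infty H_s=\infty. \tag{18}
$$
When (18) holds, Algorithm 1 with score phases is such an algorithm. Necessity holds already for the problems (9) on deterministic networks in which every window is connected. It holds even if the agents know $n$, their indices and all cost functions, and share their coins.

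*Proof.* Sufficiency follows from $c_s\ge H_s/2$ and Lemma 2.

Suppose that the series converges and that an algorithm obeying the limits is strongly consistent. Use the directed pair. Every graph sequence generated under $\mathbb P_\vartheta$ has all its windows connected. By Fubini's theorem,
$$
\mathbb P_\vartheta\{x_k^1\to\vartheta e_1/n\}=1.
$$
Lemma 3(a) then gives
$$
\mathbb Q_\vartheta\{x_k^1\to\vartheta e_1/n\}>0\qquad\text{for every }\vartheta\in[0,1]. \tag{19}
$$
Under $\mathbb Q_\vartheta$, agents 1 and 2 receive nothing from the others, so the law of $(x_k^1)_{k\ge1}$ does not depend on $\vartheta$. By (19), this one law gives positive probability to uncountably many disjoint events, which is impossible. The argument placed no restriction on shared coins or on knowledge of anything other than $\vartheta$. ∎

**Theorem 2.** Let $n\ge3$, and let the link noise be $N(0,\sigma^2I)$ with $\sigma>0$.

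(a) A strongly consistent algorithm with $\sup_k\|u_k^i\|<\infty$ a.s. for all $i$ exists if and only if
$$
\sum_s\frac1{w_s}=\infty.
$$
In that case, any prescribed amplitude $A>0$ suffices.

(b) Suppose that $w_s$ is nondecreasing. A strongly consistent algorithm with $\limsup_kk^{-1}\sum_{t\le k}\|u_t^i\|^2<\infty$ a.s. for all $i$ exists if and only if
$$
\sum_s\frac1{\log(1+w_s)}=\infty.
$$
In that case, any prescribed average power $P>0$ suffices.

For $n\ge4$, both conditions remain necessary when the networks are required to be undirected.

*Proof.* For $A_s=A$, definition (3) gives
$$
\frac{H(1,2Ae_1)}{w_s}\le H_s\le\frac{e^{4A^2/\sigma^2}-1}{w_s}. \tag{20}
$$
Since $H(1,2Ae_1)>0$, sufficiency in (a) follows from Theorem 1.

For sufficiency in (b), use pulse phases. The energy sent in slot $k$ is at most $a_k^2$ times the indicator of a successful toss. These upper bounds are independent, with means at most $P$ and variances $O(\log(k+1))$. By Kolmogorov's strong law, the limiting average power is at most $P$ a.s.

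By Lemma 2, it remains to show that $\sum_s1/\log(1+T_s)=\infty$. Monotonicity gives $1+T_s\le(1+s)(1+w_s)$. If $w_s\ge s$ for all large $s$, divergence follows from the hypothesis. Otherwise, for infinitely many $s$, the $s$th partial sum is at least $s/(2\log(1+s))$, and the series again diverges.

For necessity, suppose that the relevant series converges and that a suitable algorithm exists. Then $w_s\to\infty$, so for either pair all late windows under $\mathbb P_\vartheta$ are connected.

For each integer $K$, modify the algorithm as follows. An agent sends $0$ whenever its intended signal would violate the bound in Lemma 3(b) or 3(c), respectively. For each $\vartheta$, some $K$ leaves the entire trajectory unchanged with positive $\mathbb P_\vartheta$-probability. Hence one value of $K$ does so for uncountably many $\vartheta$.

For this modified algorithm and these values of $\vartheta$, we have $\mathbb P_\vartheta\{x_k^1\to\vartheta e_1/n\}>0$. By Lemma 3, the same events have positive $\mathbb Q_\vartheta$-probability. This gives the same contradiction as in Theorem 1. ∎

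**Theorem 3.** Suppose that (18) holds, and put $J(k)=\sum_{s:T_s\le k}H_s$.

(a) There is a gradient-free algorithm obeying the amplitude limits with the following property. Under Assumptions 1–4, almost surely for all large $k$, the allocation $X_k$ is feasible and
$$
F(X_k)-F^*\le e^{-cJ(k)},
$$
where $c>0$ depends only on $n$, $p$ and $\pi$. If $F$ is strongly convex, then also $\|X_k-X^*\|\le e^{-cJ(k)/3}$ for all large $k$.

(b) Let $n\ge3$, let the noise be Gaussian, and let $A_s=A$, so that $J(k)\asymp\sum_{s:T_s\le k}1/w_s$. There is a constant $C$, depending only on $A/\sigma$, with the following property. For every algorithm obeying the limit, there are a problem (9) and a deterministic network with all windows connected on which, almost surely,
$$
\|X_k-X^*\|\ge e^{-CJ(k)}\qquad\text{for infinitely many }k.
$$

*Proof.* (a) For $m=1,2,\ldots$ in turn, use Lemma 5 to simulate the protocol of Lemma 4 with $\tau=\lfloor2^{m-1}/B\rfloor$. Keep the resulting allocation until the next run ends. An agent that obtains no allocation chooses any point of $\Omega^i$.

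By the Borel–Cantelli lemma, all sufficiently late runs succeed. While run $m+1$ is in progress, $J(k)=O(2^m)$, because $H_s\le2c_s$. The bound on $F$ now follows from Lemma 4, with $c$ chosen small enough to absorb the problem-dependent factor for large $k$.

If $F$ is $\mu$-strongly convex, every feasible $X$ satisfies $\frac\mu2\|X-X^*\|^2\le F(X)-F^*$. This gives the second bound.

(b) Use the directed pair. Put $\chi=e^{4A^2/\sigma^2}-1$ and $I(k)=\sum_{s:T_s\le k}1/w_s$. Orthogonality of the differences $L_k-1$ gives
$$
\mathrm E_{\mathbb Q}^s\bar L_s^2\le1+\chi/w_s.
$$
By (10), the likelihood ratio through the window containing $k$ has second moment at most $e^{\chi(I(k)+1)}$.

Draw $\vartheta$ uniformly from $[0,1]$, and write $\mathbb P$ and $\mathbb Q$ for the resulting joint laws. Under $\mathbb Q$, the allocation $x_k^1$ is independent of $\vartheta$. The event $\{\|x_k^1-\vartheta e_1/n\|\le\varepsilon\}$ thus has $\mathbb Q$-probability at most $2n\varepsilon$. By the Cauchy–Schwarz inequality,
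$$
\mathbb P\{\|X_k-X^*\|\le\varepsilon\}\le\left(2n\varepsilon\,e^{\chi(I(k)+1)}\right)^{1/2}. \tag{21}
$$

Let $k_j$ be the first slot with $I(k_j)\ge j$. With $k=k_j$ and $\varepsilon=e^{-(\chi+2)I(k_j)}$, the right side of (21) is $O(e^{-j})$. By the Borel–Cantelli lemma, the error at $k_j$ exceeds this $\varepsilon$ for all large $j$, almost surely. Fubini's theorem supplies a fixed $\vartheta$ and a fixed graph sequence for which this holds. Finally, (20) converts $I$ to $J$. ∎

**Remark 2.** Assumption 3 is much weaker than the graph assumption of [2], and Assumption 1 needs neither differentiability nor strict convexity. On the other hand, [2] permits unbounded constraint sets and martingale-difference link noise, which we do not treat.

## 4 Examples

The examples are analytical, and the link noise is Gaussian throughout.

**Example 1** (bounded signals). Suppose that the graphs are i.i.d. and their mean graph is strongly connected, whether or not it is symmetric. Assumption 3 then holds with a constant window length, so Algorithm 1 is strongly consistent.

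Next suppose, as in [8], that the network is jointly strongly connected over intervals $[t_j,t_{j+1})$ with $t_{j+1}-t_j=O(t_j^\delta)$.

For $\delta\le1/2$, take $w_s=\lceil s\log(s+1)\rceil$. Then $\sqrt{T_s}=o(w_s)$, so every late window contains one of these intervals. Since $\sum_s1/w_s=\infty$, one algorithm handles all such networks, without balance and without knowing the $t_j$.

For $1/2<\delta<1$, take $w_s=\lceil(s+1)^\beta\rceil$ with $1<\beta<\delta/(1-\delta)$. Then $w_s=o(T_{s-1}^\delta)$ and $\sum_s1/w_s<\infty$. By the proof of Theorem 2(a), no algorithm with bounded signals handles all such networks.

**Example 2** (slowly growing amplitude). Let $1/2<\delta<1$, $\beta=\delta/(1-\delta)$ and $w_s=\lceil s^\beta\rceil$, so that $w_s\asymp T_s^\delta$. For $\rho>0$, let
$$
2A_s=\sigma\sqrt{2\rho\log(1+T_s)}.
$$

Put $a=\|b\|/\sigma$ and $G=\mathrm E\min\{1,e^{aZ+a^2/2}/\ell\}$, where $Z$ is standard normal. A change of measure gives $G=\mathrm E\min\{L_b,L_b^2/\ell\}$, and hence
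$$
G/4-1/\ell\le H(\ell,b)\le G+1/\ell.
$$

Write $a^2=2r\log\ell$. For $\theta\in[0,1]$, the inequality $\min\{1,x\}\le x^\theta$ gives $G\le\ell^{\,r\theta(\theta+1)-\theta}$, a bound that increases with $r$. The Gaussian tail estimate for the event $aZ+a^2/2\ge\min\{3r,1\}\log\ell$ gives the matching lower bound. Thus $H_s=w_s^{-\kappa(\rho/\delta)+o(1)}$, where
$$
\kappa(r)=\begin{cases}1-2r,&0<r\le1/3,\\(1-r)^2/(4r),&1/3\le r\le1,\\0,&r\ge1.\end{cases}
$$

We now compare $\beta\kappa(\rho/\delta)$ with $1$. By Theorem 1, the problem is solvable for $\rho>\rho^*(\delta)$ and unsolvable for $\rho<\rho^*(\delta)$, where
$$
\rho^*(\delta)=\begin{cases}\delta-1/2,&1/2<\delta\le3/4,\\(1-\sqrt{1-\delta})^2,&3/4\le\delta<1.\end{cases}
$$
This is the Ingster–Donoho–Jin boundary for sparse detection [13, 14]. Here it gives the amplitude needed to compensate for rare connectivity.

**Example 3** (finite average power). For $w_s=s!$, the series $\sum_s1/\log(1+w_s)$ diverges. An arbitrarily small average power therefore suffices, although no bounded signals do. For $w_s=\lceil\exp(s^{1+\varepsilon})\rceil$ with $\varepsilon>0$, the series converges, and no finite average power suffices.

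## 5 Conclusion

For noisy unlabelled broadcasts and known windows of joint connectivity, we have determined when convex resource allocation on compact sets can be solved almost surely. The criterion is exact for every positive noise density under amplitude limits. It is also exact for Gaussian noise and nondecreasing windows under an average power limit. In both cases gradients are unnecessary.

The algorithms were designed to reach these limits, and their constants are large. It remains open to find the optimal constant in Theorem 3, the optimal rate under an average power limit, and a simple recursion that reaches the same thresholds.

## Appendix A

**Proposition A1** (Kabanov–Liptser–Shiryaev; [22, Chapter VII, Section 6]). Let $\mathbb P$ and $\mathbb Q$ be probability measures on the $\sigma$-algebra generated by a filtration $(\mathcal F_s)_{s\ge0}$. Suppose that $\mathbb P$ has a positive density $Z_s$ with respect to $\mathbb Q$ on each $\mathcal F_s$. If
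$$
\sum_{s\ge1}\left(1-\mathrm E_{\mathbb Q}\left[\sqrt{Z_s/Z_{s-1}}\,\middle|\,\mathcal F_{s-1}\right]\right)<\infty\qquad\mathbb P\text{-a.s.},
$$
then $\mathbb P\ll\mathbb Q$.

**Proposition A2** (shallow cuts; [23, Section 3.3]). For each $D\ge2$ there is $\gamma\in(0,1]$ with the following property. For every unit vector $a\in\mathbb R^D$, the set $\{z:\|z\|\le1,\ a^{\mathrm T}z\le1/(2D)\}$ lies in an ellipsoid, given explicitly in terms of $a$, whose volume is at most $e^{-\gamma}$ times that of the unit ball.
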